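# Tight quantum query bounds for factor score and reduced rank estimation with black-box row access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellante, Luongo, and Zanero gave quantum routines that estimate the factor scores and the reduced rank of a matrix from unitaries that prepare its rows. We determine the query complexity of these tasks, up to logarithmic factors, when the unitaries are black boxes. Let $\|A\|_F=1$ and let $c$ be a small constant. Estimating to error $\epsilon$, with multiplicity, every singular value of factor score ratio at least $\gamma$ takes $\widetilde\Theta(1/(\gamma\epsilon))$ queries when $\gamma\le c$ and $\epsilon\le c\sqrt\gamma/\log^2(1/\gamma)$. Counting the singular values above $\theta\le c$ at resolution $\epsilon\le c\theta/\log^2(1/\theta)$, given a bound $K\le\theta^{-2}$ on their number, takes $\widetilde\Theta(\sqrt K/(\theta\epsilon))$ queries. Estimating all factor score ratios to additive error $\gamma$ takes $\widetilde\Theta(\gamma^{-3/2})$ queries. We also construct matrices of rank $r$ whose reduced rank needs $\widetilde\Omega(r^{3/2})$ queries, although the published run-time for them is $\widetilde O(r)$. All the lower bounds follow from one theorem that turns a query algorithm into a polynomial of much smaller degree.

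**Keywords:** quantum query complexity, lower bounds, singular value decomposition, principal component analysis, rank estimation

## 1 Introduction

Before reducing the dimension of a dataset, an analyst inspects its spectrum to decide how many components to keep. Bellante, Luongo, and Zanero [1] gave quantum routines for this step. Their input is a pair of unitaries that prepare the rows of a matrix $A$ and the vector of its row norms. For $\|A\|_F=1$, their Theorem 8 estimates the singular values of factor score ratio above $\gamma$, to error $\epsilon$, in time $\widetilde O(1/(\gamma^2\epsilon))$. Their Corollary 11 states that the number $k$ of singular values above a threshold $\theta$ can be found in time $\widetilde O(\epsilon^{-1}\sqrt{(k+1)(r-k+1)})$, where $r$ is the rank.

We show that the first bound can be improved by a factor $\gamma$ and no further, and that the second cannot hold as stated. The table lists the query complexities we prove, for sufficiently small parameters.

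| Task | Queries | Range |
|---|---|---|
| Every $\sigma_i$ with $\sigma_i^2\ge\gamma$, to error $\epsilon$ | $\widetilde\Theta(1/(\gamma\epsilon))$ | $\epsilon\le c\sqrt\gamma/\log^2(1/\gamma)$ |
| Reduced rank, known to be at most $K$ | $\widetilde\Theta(\sqrt K/(\theta\epsilon))$ | $\epsilon\le c\theta/\log^2(1/\theta)$, $1\le K\le\theta^{-2}$ |
| Every factor score ratio, to error $\gamma$ | $\widetilde\Theta(\gamma^{-3/2})$ | |
| Every singular value, to error $\epsilon$ | $\widetilde\Theta(\epsilon^{-3})$ | |

The upper bounds combine known subroutines, and the main contribution is the lower bounds. The third row shows why they need a new method. If the singular vectors were known, the ratios would form a classical distribution, and $\widetilde O(1/\gamma)$ queries would suffice [6]. Moreover, $\widetilde O(\gamma^{-2})$ copies of the state $A^TA$ suffice [16], so quadratic sample-to-query lifting [13, 14] also stops at $1/\gamma$.

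Our hard matrices arrange logarithmically many random $d\times d$ orthogonal blocks in a cycle. Their spectrum depends only on the product $H$ of the blocks. We prove that, up to about $d^{3/2}$ queries, the average acceptance probability of a $T$-query algorithm is uniformly close to a polynomial in $H$ of degree $O(T/\sqrt d)$. To do so, we replace the queries by copies of the rows, exactly but with an exponentially large normalization. We then show that the dependence of these copies on the high-degree part of $H$ is small enough to cancel that normalization.

Two restrictions apply throughout. Singular values are listed with multiplicity. The two unitaries are black boxes, as in the algorithms of [1], so the lower bounds do not cover algorithms that read the memory cells of a particular QRAM implementation.

Section 2 fixes the model and states the results we use. Section 3 develops the lower bound method. Section 4 applies it and gives the matching algorithms. The appendix discusses related work and the origin of the ideas we borrow.

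## 2 Quantum preliminaries and notation

### 2.1 Notation

Let $A=\sum_i\sigma_iu_iv_i^T$ be a real matrix with rows $a_i$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. We normalize $\|A\|_F=1$, so the *factor score ratios* are $\lambda^{(i)}=\sigma_i^2$. For another scale, divide $\epsilon$ and $\theta$ by $\|A\|_F$. We write $k(s)=|\{i:\sigma_i\ge s\}|$.

For operators, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_p$ is the Schatten norm. The letters $c,C$ denote positive absolute constants. A tilde hides factors polylogarithmic in the parameters. Algorithms must succeed with probability at least $2/3$, and query counts are worst-case.

### 2.2 Quantum preliminaries

**Data access.** We use the black-box form of Definition 1 of [1].

**Definition 1 (Quantum access).** Quantum access to $A$ is a pair of unitaries acting as
$$|i\rangle|0\rangle\mapsto|i\rangle\frac1{\|a_i\|}\sum_ja_{ij}|j\rangle\quad(a_i\ne0),\qquad |0\rangle\mapsto\sum_i\|a_i\|\,|i\rangle .$$
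A *query* is one use of either unitary or its inverse, possibly controlled. An algorithm must work for every pair of unitaries with these actions.

Two queries prepare $|A\rangle=\sum_i\sigma_i|u_i\rangle|v_i\rangle$. Our lower bounds hold even if the algorithm also has quantum access to $A^T$ and knows all row and column norms.

The run-times in [1] contain a parameter $\mu(A)\le\|A\|_F$. The two unitaries above yield the value $\|A\|_F$. Smaller values rely on other state preparations, which we do not consider.

**Useful subroutines.**

**Theorem 1 (Singular value estimation [2, 3]).** There is a circuit with $O(\epsilon^{-1}\log(1/\delta))$ queries that, on input $|v_i\rangle$, outputs a number within $\epsilon$ of $\sigma_i$ with probability at least $1-\delta$.

**Theorem 2 (Inversion filter [4]).** Let $0<\theta\le1$ and $0<\delta\le1/2$. There is a real polynomial $P$ with $|P|\le1$ on $[-1,1]$ and $|P(x)-\theta/(4x)|\le\delta$ on $[\theta/2,1]$. A circuit with $O(\theta^{-1}\log(1/\delta))$ queries maps $|v_i\rangle|0\rangle$ to $P(\sigma_i)|v_i\rangle|0\rangle$ plus a vector whose flag register is orthogonal to $|0\rangle$.

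**Data output.**

**Theorem 3 (Amplitude estimation [5, 6]).** Consider a circuit with $J$ possible outcomes.

1. With $O(M)$ uses of the circuit and its inverse, the probability $p$ of an event can be estimated to error $O(\sqrt p/M+1/M^2)$, with success probability at least $8/\pi^2$.
2. With $\eta^{-1}\mathrm{polylog}(J/(\eta\delta))$ uses, all outcome probabilities can be estimated to error $\eta$, with success probability at least $1-\delta$.

### 2.3 Representations and polynomials

Let $d$ be odd and let $\mathbb O_d$ be the orthogonal group with its Haar probability measure. We use the following standard facts [7].

- The irreducible representations $\rho_\pi$ are indexed by the partitions $\pi$ whose first two columns have total length at most $d$. They can be taken real orthogonal. We write $\chi_\pi$ for the character, $\dim_d\pi$ for the dimension, and $\ell(\pi)$ for the number of rows.
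- The character $\chi_\pi(H)$ is a polynomial of degree at most $|\pi|$ in the entries of $H$.
- The representation $\rho_\pi$ is contained in the irreducible $GL_d$-representation with label $\pi$, which is contained in $\bigotimes_i\mathrm{Sym}^{\pi_i}(\mathbb C^d)$.
- Under $\mathbb O_d$, each $\mathrm{Sym}^s(\mathbb C^d)$ splits into representations with at most one row.

**Theorem 4 (Stable tensor products [8, 9]).** If $\ell(\alpha)+\ell(\alpha')<d/2$, then $\rho_\alpha\otimes\rho_{\alpha'}=\bigoplus_\pi m^\pi_{\alpha\alpha'}\rho_\pi$. The multiplicities do not depend on $d$, and they vanish unless $\ell(\pi)\le\ell(\alpha)+\ell(\alpha')$.

**Definition 2 (Height).** A function in $L^2(\mathbb O_d)$ has *height* at most $\ell$ if it lies in the closed span of the matrix coefficients of the $\rho_\pi$ with $\ell(\pi)\le\ell$. A vector-valued function has height at most $\ell$ if all its coordinates do.

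Translation and complex conjugation preserve height. By Theorem 4, heights are subadditive under products as long as their sum is below $d/2$. A polynomial in one row, or in one column, has height at most $1$. A matrix coefficient of a $GL_d$-representation with $\ell<d/2$ rows has height at most $\ell$.

**Theorem 5 (Degree of counting [10]).** Let $0\le j\le d/4$ and $j'\in\{j+1,j+2\}$. Let $p$ be a real polynomial with values in $[-0.4,1.4]$ on $\{\pm1\}^d$. Suppose that $p\le0.4$ at the points with exactly $j$ entries $+1$, and $p\ge0.6$ at those with exactly $j'$. Then $\deg p=\Omega(\sqrt{d(j+1)})$.

## 3 A lower bound method for quantum access

### 3.1 Constructing the hard matrices

Fix a sufficiently large odd $d$, set $t=2\lceil40\ln d\rceil$, and let $0<\beta\le\pi/4$. For $\mathbf R=(R_1,\dots,R_t)\in\mathbb O_d^t$, let $X$ be the $t\times t$ block matrix with $R_l$ in position $(l,l+1)$, indices modulo $t$, and zeros elsewhere. Define
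$$A=\frac{\cos\beta\,I+\sin\beta\,X}{\sqrt{dt}}.\tag{1}$$
The matrix $X$ is orthogonal, and its characteristic polynomial is $\det(z^tI-R_1\cdots R_t)$. Each eigenvalue $e^{i\phi}$ of $X$ gives a singular value of $A$ with
$$\sigma^2=\frac{1+\sin2\beta\cos\phi}{dt}.\tag{2}$$

A *line* is a row or a column of $X$, so there are $2dt$ lines. For a line $v$, let $x_v$ be that row or column, and let $e_v$ be the standard basis vector with the same index. The unit vector $x_v$ is supported on a known set $I_v$ of $d$ coordinates, where it equals a row or column of one block. The vector $e_v$ is supported outside $I_v$.

Put $G_v=x_ve_v^T-e_vx_v^T$. The corresponding normalized row or column of $A$ is $e^{\beta G_v}e_v$. We choose the oracle that maps $|0\rangle$ to $e_v$ by a fixed unitary and then applies $e^{\beta G_v}$. All row and column norms equal $1/\sqrt{dt}$, so the norm oracles can be chosen independent of $\mathbf R$. Up to fixed unitaries, every query is then $e^{\pm\beta G}$, where
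$$G=\sum_v|v\rangle\langle v|\otimes G_v .$$
Here $v$ also takes an idle value $\bot$, with $G_\bot=0$.

For $H\in\mathbb O_d$, let $\mathcal D_H$ be the following distribution. Draw $g,R_1,\dots,R_{t-1}$ independently from Haar measure, and choose $R_t$ so that $R_1\cdots R_t=gHg^{-1}$. For continuous $f$ on $\mathbb O_d^t$, write
$$\bar f(H)=\mathbb E_{\mathbf R\sim\mathcal D_H}f(\mathbf R).$$
This is a continuous class function of $H$.

### 3.2 Replacing queries by copies

We use coherent states as copies of the lines. For a real vector $y$, let
$$\mathrm{coh}(y)=e^{-\|y\|^2/2}\bigoplus_{s\ge0}\frac{y^{\otimes s}}{\sqrt{s!}},\qquad\text{so that}\qquad\langle\mathrm{coh}(y),\mathrm{coh}(y')\rangle=e^{-\|y-y'\|^2/2}.$$
Set
$$\kappa=10^{-7},\qquad b=\frac{\beta}{\lceil\beta\sqrt d\rceil},\qquad\nu=b\sqrt d\le1,\qquad D=\lfloor\kappa d/\nu\rfloor .$$

A *packet* of the line $v$ is the state $\mathrm{coh}(\sqrt\nu\,x_v)$, with $x_v$ viewed in $\mathbb R^{I_v}$. Given a set $S$ of lines, give each line a *tape* consisting of $D$ pairs of its packets. For the lines in $S$, extend the tape by $L$ further pairs, where $L=2\beta T/b$ and $T$ is the number of queries. Let $\Omega_S(\mathbf R)$ be the tensor product of all tapes.

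A short tape can serve only $D$ small rotations. However, each computation path can exhaust only a few tapes, and inclusion–exclusion accounts for those.

**Lemma 6 (Queries from copies).** Let $F(\mathbf R)$ be the acceptance probability of a $T$-query algorithm on (1). Put $Q=\beta T/\sqrt d$ and $h=\lfloor2Q/\kappa\rfloor$. Then $F$ is a sum of at most $d^{2h}$ terms of the form $\pm\langle\Omega_S|W_S|\Omega_S\rangle$. In each term, $|S|\le h$, the operator $W_S$ is independent of $\mathbf R$, and $\|W_S\|\le e^{16Q}$.

*Proof.* Split each query into steps of angle $b$. Including both the circuit and its adjoint, we have
$$F=\langle0|V_Le^{\pm bG}V_{L-1}\cdots e^{\pm bG}V_0|0\rangle,\tag{3}$$
where the $V_s$ are contractions independent of $\mathbf R$.

We first simulate one step. Let $|\mathrm{vac}\rangle$ span level $0$ of a packet, and let $|1_i\rangle$, $i\in I_v$, be the basis of level $1$. On the data register and one packet, define
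$$J_v=\frac{e^\nu}{\sqrt\nu}\sum_{i\in I_v}\Big(|i\rangle\langle e_v|\otimes|\mathrm{vac}\rangle\langle1_i|-|e_v\rangle\langle i|\otimes|1_i\rangle\langle\mathrm{vac}|\Big).$$
The sum is a partial isometry between two orthogonal subspaces, minus its adjoint. Hence $J_v$ is anti-Hermitian and $\|J_v\|\le e/\sqrt\nu$. In a packet, $|\mathrm{vac}\rangle\langle1_i|$ has expectation $e^{-\nu}\sqrt\nu\,(x_v)_i$. The partial expectation of $J_v$ over the packet is therefore $G_v$.

On a pair of packets, let
$$W_v^\pm=I\pm\sin b\;J_v^{(1)}+(1-\cos b)\,J_v^{(1)}J_v^{(2)}.$$
Its partial expectation is $I\pm\sin b\,G_v+(1-\cos b)G_v^2$. This equals $e^{\pm bG_v}$ because $G_v^3=-G_v$. Since $J_v$ is anti-Hermitian,
$$\|W_v^\pm\|\le\sqrt{1+e^2b^2/\nu}+\frac{e^2b^2}{2\nu}\le1+\frac{8b}{\sqrt d}.$$

Now replace each step of (3) by the following operation. Controlled on $v\neq\bot$, apply $W_v^\pm$ to the first pair of tape $v$, and then shift that tape cyclically by one pair. Let $W_S$ be the resulting operator on the tapes, after taking the expectation in the algorithm's state $|0\rangle$. Then $\|W_S\|\le e^{8Lb/\sqrt d}=e^{16Q}$. Write $F_S=\langle\Omega_S|W_S|\Omega_S\rangle$.

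Expand $F_S$ as a sum over the paths $(v_1,\dots,v_L)$ of the control register. Suppose that a line $v$ occurs on a path no more times than its tape has pairs. Its steps then touch distinct pairs, and the accumulated shift fixes the state of the tape. Taking the expectation over this tape replaces all these steps by $e^{\pm bG_v}$, whatever happens on the other tapes.

This has two consequences. First, $F_S=F$ when $S$ contains all lines. Second, the contribution of a path depends only on which of the lines that occur more than $D$ times belong to $S$. There are at most $L\nu/(\kappa d)=2Q/\kappa$ such lines, hence at most $h$.

It follows that $\sum_{S\subseteq S'}(-1)^{|S'\setminus S|}F_S=0$ whenever $|S'|>h$. Möbius inversion gives
$$F=\sum_{|S'|\le h}\ \sum_{S\subseteq S'}(-1)^{|S'\setminus S|}F_S .$$
The number of terms is at most $(4dt+1)^h\le d^{2h}$. ∎

The state $\Omega_S$ is a product over the $t$ blocks. We next show that each factor is close to a function of small height. Let $\ell_0=\lfloor d/40\rfloor$.

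**Definition 3 (Low-height form).** A *low-height form* is a function $f(\mathbf R)=\langle\Phi|W|\Phi\rangle$, where $W$ is a fixed contraction and $\Phi=\bigotimes_{l=1}^t\Phi_l(R_l)$. Each $\Phi_l$ must be continuous, satisfy $\|\Phi_l(R)\|\le1$, and have height at most $\ell_0$.

**Lemma 7 (Truncating the copies).** If $|S|\le d/80$ and $\|W\|\le1$, then $\langle\Omega_S|W|\Omega_S\rangle$ is uniformly within $2te^{-d/80}$ of a low-height form.

*Proof.* Consider one block $R$, and the first $D$ pairs on each of its $2d$ tapes. The inner product of these states for two blocks $R,R'$ is $\exp(-N\|R-R'\|_F^2/2)$, where $N=4D\nu\le4\kappa d$. We may therefore replace them by $\mathrm{coh}(\sqrt NR)$, absorbing a fixed partial isometry into $W$.

Level $s$ of this state is $e^{-Nd/2}N^{s/2}R^{\otimes s}/\sqrt{s!}$, viewed as a matrix with the Frobenius norm. Put $a=\lceil d/80\rceil$. Let $\Pi_s$ project $(\mathbb C^d)^{\otimes s}$ onto its $GL_d$-components with fewer than $a$ rows. Replace $R^{\otimes s}$ by $\Pi_sR^{\otimes s}$ at every level. This is a fixed orthogonal projection, and the result has height at most $a-1$.

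By Schur–Weyl duality and the Robinson–Schensted–Knuth correspondence [7, 11], $\operatorname{tr}(I-\Pi_s)$ is the number of words in $[d]^s$ that have a strictly decreasing subsequence of length $a$. A union bound shows that this is at most $d^s\binom sa/a!$. The squared norm that we discard is thus at most
$$\sum_se^{-Nd}\frac{(Nd)^s}{s!}\binom sa\frac1{a!}=\frac{(Nd)^a}{(a!)^2}\le\Big(\frac{e^2Nd}{a^2}\Big)^a\le e^{-2a}.$$

The extension of each tape in $S$ depends on a single line, so it has height at most $1$. Each block therefore has total height at most $a-1+|S|\le\ell_0$. The whole state has changed by at most $te^{-a}$ in norm, so the expectation of $W$ has changed by at most $2te^{-a}$. ∎

### 3.3 Mixing around the cycle

We now show that a low-height form depends very weakly on $R_1\cdots R_t$. The reason is that, on functions of small height, a character obeys the bound that it has in a smaller group. Let $d'$ be the largest odd integer with $d'\le d/2$.

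**Lemma 8 (Characters on functions of small height).** Let $\eta\in L^2(\mathbb O_d)$ have height at most $\ell_0$. If $\ell(\pi)>2\ell_0$, then $\langle\eta,\chi_\pi\eta\rangle=0$. Otherwise,
$$|\langle\eta,\chi_\pi\eta\rangle|\le\dim_{d'}\pi\cdot\|\eta\|^2 .$$

*Proof.* By density, assume that $\eta=\sum_\alpha\eta_\alpha$ is a finite sum with $\eta_\alpha=\operatorname{tr}(B_\alpha\rho_\alpha)$. Schur orthogonality gives $\|\eta_\alpha\|^2=\|B_\alpha\|_2^2/\dim_d\alpha$. We have
$$\chi_\pi\eta_\alpha=\operatorname{tr}\big((B_\alpha\otimes I)(\rho_\alpha\otimes\rho_\pi)\big).$$
Characters are real, so $\rho_\alpha\otimes\rho_\pi$ contains $m^\pi_{\alpha\alpha'}$ copies of $\rho_{\alpha'}$. A copy embedded by an isometry $V$ contributes the function $\operatorname{tr}(V^*(B_\alpha\otimes I)V\rho_{\alpha'})$.

By Schur's lemma, the partial trace of $VV^*$ over the second factor is $(\dim_d\alpha'/\dim_d\alpha)I$. Hence
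$$\|V^*(B_\alpha\otimes I)V\|_2^2\le\operatorname{tr}\big((B_\alpha^*B_\alpha\otimes I)VV^*\big)=\frac{\dim_d\alpha'}{\dim_d\alpha}\|B_\alpha\|_2^2 .$$
Each copy thus contributes a function of norm at most $\|\eta_\alpha\|$, and
$$|\langle\eta,\chi_\pi\eta\rangle|\le\sum_{\alpha,\alpha'}m^\pi_{\alpha\alpha'}\|\eta_\alpha\|\|\eta_{\alpha'}\|.$$

By Theorem 4, the right side vanishes if $\ell(\pi)>2\ell_0$. Otherwise, since $2\ell_0<d'/2$, the multiplicities are the same for $\mathbb O_{d'}$. Writing $\chi'$ for the characters of that group, the right side equals
$$\int_{\mathbb O_{d'}}\chi'_\pi\Big(\sum_\alpha\|\eta_\alpha\|\chi'_\alpha\Big)^2\le\dim_{d'}\pi\sum_\alpha\|\eta_\alpha\|^2 .\qquad∎$$

**Lemma 9 (Dimension estimates).** Let $E(\pi)=d\sum_i\ln(1+\pi_i/d)$. If $\ell(\pi)\le2\ell_0$, then
$$\frac{\dim_{d'}\pi}{\dim_d\pi}\le e^{-E(\pi)/4},\qquad\dim_d\pi\le d^{2E(\pi)}.$$
Moreover, for every integer $0\le q<d$, we have $\sum_{|\pi|>q}d^{-3E(\pi)}\le2d^{-(q+1)}$.

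*Proof.* Put $w=2\ell_0\le d/20$ and $Z=\prod_i(1+\pi_i/d)=e^{E(\pi)/d}$. Weyl's dimension formula reads
$$\dim_d\pi=\prod_{i<j\le w}\frac{\pi_i-\pi_j+j-i}{j-i}\ \prod_{i\le j\le w}\Big(1+\frac{\pi_i+\pi_j}{d-i-j}\Big)\ \prod_{i\le w}\prod_{s=w+1}^{d-w-1}\Big(1+\frac{\pi_i}{s-i}\Big).$$
Compare it with the same formula for $d'$. The first product is unchanged. The third is larger for $d$ by a factor of at least $Z^{d-d'}$. The second is at least $1$ for $d$. For $d'$, since $d'-2w\ge d/3$, it is at most
$$\prod_{i\le j\le w}(1+\pi_i/d)^3(1+\pi_j/d)^3=Z^{3(w+1)}.$$
As $d-d'-3(w+1)\ge d/4$, the first estimate follows.

For the second estimate, use the embedding into symmetric powers and Bernoulli's inequality:
$$\dim_d\pi\le\prod_i\prod_{s=1}^{d-1}\Big(1+\frac{\pi_i}s\Big)\le Z^{\sum_{s<d}d/s}\le Z^{2d\ln d}=d^{2E(\pi)}.$$

Finally, $|\pi|>q$ implies $E(\pi)\ge d\ln(1+(q+1)/d)\ge(q+1)/2$. It therefore suffices to show that $\sum_\pi d^{-E(\pi)}\le2$. Over all partitions, this sum equals $\prod_{s\ge1}(1-z_s)^{-1}$ with $z_s=(1+s/d)^{-d\ln d}$. Comparison with an integral gives $\sum_sz_s\le d/(d\ln d-1)\le1/2$, so the product is at most $2$. ∎

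**Lemma 10 (Mixing).** Let $f$ be a low-height form and let $0\le q<d$ be an integer. Then $\bar f$ is uniformly within $2d^{-(q+1)}$ of a polynomial of degree at most $q$ in the entries of $H$.

*Proof.* If $H$ is Haar distributed, a sample of $\mathcal D_H$ consists of $t$ independent Haar matrices. The coefficient of $\chi_\pi$ in $\bar f$ is thus
$$c_\pi=\mathbb E\big[f(\mathbf R)\,\chi_\pi(R_1\cdots R_t)\big].$$
Here and in the rest of the proof, expectations are over independent Haar matrices. We will bound $c_\pi$ by a product with one factor for each block.

Define $Y_l\varphi=\mathbb E[\varphi(R)\Phi_l(R)]$ for $\varphi\in L^2(\mathbb O_d)$. Then $\|Y_l\|_2\le1$. Let $Y_l=U_lB_l$ be the polar decomposition, and put $Y=\bigotimes_lY_l$ and $B=\bigotimes_lB_l$. Let $\chi$ denote multiplication by $\chi_\pi(R_1\cdots R_t)$. We have $c_\pi=\operatorname{tr}(WY\chi Y^*)$ and $\|B^{1/2}\|_4\le1$, so Hölder's inequality gives
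$$|c_\pi|^2\le\|B\chi B\|_1^2\le\|B^{1/2}\chi B^{1/2}\|_2^2=\operatorname{tr}(B\chi B\chi).$$

Let $w_l(R,R')$ be the squared modulus of the integral kernel of $B_l$, and set
$$M_l=\mathbb E\big[w_l(R,R')\,\rho_\pi(R)\otimes\rho_\pi(R')\big].$$
Writing the last trace in terms of kernels, we obtain
$$|c_\pi|^2\le\operatorname{tr}(M_1\cdots M_t)\le\prod_l\|M_l\|_2 .\tag{4}$$

Since $B_l=U_l^*Y_l$, we have $w_l(R,R')=|\xi_R(R')|^2$, where $\xi_R=U_l^*\Phi_l(R)$. The function $\xi_R$ has norm at most $1$. It lies in the closure of the range of $Y_l^*$, so it has height at most $\ell_0$.

The kernel $w_l$ is symmetric and nonnegative, with row integrals at most $1$. Its integral operator is therefore a contraction. This operator is also positive semidefinite, because its quadratic form at a bounded $\varphi$ is $\operatorname{tr}(\bar\varphi B_l\varphi B_l)\ge0$.

Let $\Delta=\dim_d\pi$, and let $\Gamma$ be the compression of this operator to the orthonormal functions $\sqrt\Delta\,(\rho_\pi)_{ij}$. Then $0\preceq\Gamma\preceq I$, and the entries of $M_l$ are those of $\Gamma/\Delta$, rearranged. Hence
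$$\|M_l\|_2^2=\frac{\operatorname{tr}\Gamma^2}{\Delta^2}\le\frac{\operatorname{tr}\Gamma}{\Delta^2}=\frac1\Delta\,\mathbb E\big[|\xi_R(R')|^2\chi_\pi(R^{-1}R')\big].$$

For each $R$, apply Lemma 8 to $\eta(g)=\xi_R(Rg)$. If $\ell(\pi)>2\ell_0$, we get $c_\pi=0$. Otherwise, (4) and Lemma 9 give
$$|c_\pi|\le\Big(\frac{\dim_{d'}\pi}{\dim_d\pi}\Big)^{t/4}\le e^{-tE(\pi)/16}\le d^{-5E(\pi)}.$$
Thus $|c_\pi\chi_\pi(H)|\le d^{-3E(\pi)}$ for every $H$. By Lemma 9, the character series of $\bar f$ converges uniformly, and its terms with $|\pi|>q$ contribute at most $2d^{-(q+1)}$. ∎

### 3.4 From queries to degree

**Theorem 11 (Degree reduction).** Let $d$ be a sufficiently large odd integer and let $0<\beta\le\pi/4$. Let $F$ be the acceptance probability of a $T$-query algorithm on the matrices (1), with the oracles of Section 3.1. If $\beta T\le cd^{3/2}/\ln d$, there is a real polynomial $p$ in the entries of $H$ such that
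$$\deg p\le C\,\frac{\beta T}{\sqrt d},\qquad|\bar F(H)-p(H)|\le\frac3{\sqrt d}\quad\text{for all }H\in\mathbb O_d .$$

*Proof.* Let $Q$ and $h$ be as in Lemma 6. Put $C_0=4/\kappa+16$, so that $d^{2h}e^{16Q}\le d^{C_0Q}$, and let $q=\lfloor2C_0Q\rfloor$. Choose $c$ so that $C_0Q\ln d\le d/160$. Then $h\le d/80$ and $q<d$.

Apply Lemmas 7 and 10 to each term of Lemma 6. This gives a polynomial of degree at most $q$ whose uniform distance from $\bar F$ is at most
$$d^{C_0Q}\big(2d^{-(q+1)}+2te^{-d/80}\big).$$
Since $q+1\ge\max\{1,2C_0Q\}\ge C_0Q+1/2$, this is at most $2/\sqrt d+2te^{-d/160}\le3/\sqrt d$. Take the real part of the polynomial. ∎

Let $H_j=\operatorname{diag}(I_j,-I_{d-j})$.

**Corollary 12 (Hardness of counting).** Let $0\le j\le d/4$ and $j'\in\{j+1,j+2\}$. If $\bar F(H_j)\le1/3$ and $\bar F(H_{j'})\ge2/3$, then
$$T=\Omega\Big(\frac{d\sqrt{j+1}}{\beta\log d}\Big).$$

*Proof.* If the hypothesis of Theorem 11 fails, the bound already holds. Otherwise, restrict its polynomial to diagonal sign matrices. As $\bar F$ is a class function with values in $[0,1]$, Theorem 5 applies. It gives $\beta T/\sqrt d=\Omega(\sqrt{d(j+1)})$. ∎

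## 4 Applications to SVD-based data analysis

We first record the top of the spectrum under $\mathcal D_{H_j}$, for $j<d$. By (2), the first $j$ singular values equal $\sigma_+$ and the next one equals $\sigma_-$, where
$$\sigma_+^2=\frac{1+\sin2\beta}{dt},\qquad\sigma_-^2=\frac{1+\sin2\beta\cos(\pi/t)}{dt}.$$
Using $\sin2\beta\ge4\beta/\pi$ and $1-\cos(\pi/t)\ge2/t^2$, we get
$$\frac1{dt}\le\sigma_-^2<\sigma_+^2\le\frac2{dt},\qquad\sigma_+^2-\sigma_-^2\ge\frac{2\beta}{dt^3},\qquad\sigma_+-\sigma_-\ge\frac{\beta}{2t^2\sqrt{dt}}.\tag{5}$$

### 4.1 Reduced rank estimation

*Reduced rank estimation* with threshold $\theta$ and resolution $\epsilon$ asks for an integer between $k(\theta+\epsilon)$ and $k(\theta-\epsilon)$. This is the output required by Corollary 11 of [1].

The state $|A\rangle$ weights each singular value by its square. The following circuit equalizes the weights of the large singular values, so that probabilities become counts.

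> **Algorithm 1** (Flattened singular value sampling).
>
> **Input:** quantum access to $A$, a threshold $\theta\le1$, and a precision $\epsilon\le\theta/4$. Set $\delta=\theta^2/400$.
>
> 1. Prepare $|A\rangle$.
> 2. Apply the filter of Theorem 2 to the second register.
> 3. Apply the estimation circuit of Theorem 1 to the second register.
> 4. Output the estimate if the filter's flag is $0$. Otherwise output $0$.

**Lemma 13 (Counts from probabilities).** Let $s\ge3\theta/4$, and let $p(s)$ be the probability that Algorithm 1 outputs at least $s$. If $|\bar p-p(s)|\le\theta^2/100$, then the integer $\bar k(s)$ nearest to $16\bar p/\theta^2$ satisfies
$$k(s+\epsilon)\le\bar k(s)\le k(s-\epsilon).$$

*Proof.* The $u_i$ are orthonormal, so $p(s)=\sum_i\sigma_i^2P(\sigma_i)^2y_i$, where $y_i$ is the probability that the estimate on $|v_i\rangle$ is at least $s$. We have $y_i\ge1-\delta$ if $\sigma_i\ge s+\epsilon$, and $y_i\le\delta$ if $\sigma_i<s-\epsilon$. For $\sigma_i\ge\theta/2$, we also have $|P(\sigma_i)^2-\theta^2/(16\sigma_i^2)|\le2\delta$. As $\sum_i\sigma_i^2=1$,
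$$\frac{\theta^2}{16}k(s+\epsilon)-3\delta\le p(s)\le\frac{\theta^2}{16}k(s-\epsilon)+3\delta.\tag{6}$$
After multiplication by $16/\theta^2$, the total error is at most $0.28<1/2$. ∎

**Theorem 14 (Reduced rank estimation).** Let $K$ be an integer with $1\le K\le\theta^{-2}$, and suppose it is promised that $k(\theta-\epsilon)\le K$.

- If $\epsilon\le\theta/4$, then $\widetilde O(\sqrt K/(\theta\epsilon))$ queries suffice.
- If $\theta\le c$ and $\epsilon\le c\theta/\log^2(1/\theta)$, then $\widetilde\Omega(\sqrt K/(\theta\epsilon))$ queries are necessary.

*Proof.* Algorithm 1 makes $\widetilde O(1/\epsilon)$ queries, and (6) gives $p(\theta)\le K\theta^2/8$. By Theorem 3, $O(\sqrt K/\theta)$ uses of it estimate $p(\theta)$ to error $\theta^2/100$. Lemma 13 then gives the upper bound.

For the lower bound, take the largest odd $d$ with $dt\le\theta^{-2}$. Then $dt\ge\theta^{-2}/2$. Set $\beta=10\epsilon t^2\sqrt{dt}$, which is at most $\pi/4$ by the assumption on $\epsilon$. By (5), $\sigma_+-\sigma_-\ge5\epsilon$.

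Multiply the matrix (1) by $2\theta/(\sigma_++\sigma_-)$, which lies in $[1/2,1)$. This moves $\sigma_+$ above $\theta+\epsilon$ and $\sigma_-$ below $\theta-\epsilon$. Restore unit Frobenius norm by taking a direct sum with a fixed diagonal matrix whose entries lie in $(0,\theta/2)$. A query to the new matrix costs at most one query to (1).

The only valid answer under $\mathcal D_{H_j}$ is now $j$. Apply Corollary 12 with $j=\min\{K-1,\lfloor d/4\rfloor\}$ and $j'=j+1$. Since $j+1\ge K/(8t)$, we obtain $T=\widetilde\Omega(\sqrt{dK}/\epsilon)$, as claimed. ∎

The bound in [1] becomes smaller when $k$ is close to $r$, by analogy with counting marked items in a uniform superposition. The superposition $|A\rangle$ is not uniform, and the next example shows that no algorithm recovers this saving.

**Theorem 15 (Hard instances with $k$ close to $r$).** For infinitely many $r$, there are $\theta=\Theta(1/(\sqrt r\log r))$ and a family of square matrices of size $O(r)$, rank exactly $r$, and unit Frobenius norm with the following properties for $\epsilon=\theta/4$.

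- No singular value lies in $[\theta-\epsilon,\theta+\epsilon]$, and $k(\theta)\in\{r-2,r\}$.
- Finding $k(\theta)$ takes $\Omega(r^{3/2}/\log^{5/2}r)$ queries, even when $r$ is known.

*Proof.* Take $\beta=\pi/4$, $j=\lfloor d/4\rfloor$, $r=dt-j$, and $\theta=(dt^3)^{-1/2}$. By (2), zero singular values correspond to the eigenvalue $-1$ of $X$. Since $t$ is even, their number is the multiplicity of the eigenvalue $1$ of $H$.

Under $\mathcal D_{H_j}$ or $\mathcal D_{H_{j+2}}$, every $\phi$ is a multiple of $\pi/t$. Hence every nonzero singular value is at least $\sqrt2\,\theta>\theta+\epsilon$. In particular, under $\mathcal D_{H_j}$ the rank is $r$ and $k(\theta)=r$.

Obtain $H(\psi)$ from $H_{j+2}$ by replacing a $2\times2$ identity block with a rotation by $\psi$. For all sufficiently small $\psi>0$, this turns two zero singular values into positive ones below $\theta-\epsilon$. The other nonzero singular values stay above $\theta+\epsilon$. The rank is then $r$, and $k(\theta)=r-2$.

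Let the family consist of the supports of $\mathcal D_{H_j}$ and of these $\mathcal D_{H(\psi)}$. A correct algorithm yields a test with $\bar F(H_j)\le1/3$ and $\bar F(H(\psi))\ge2/3$. By continuity, $\bar F(H_{j+2})\ge2/3$. Corollary 12 gives $T=\Omega(d^{3/2}/\log d)$, and $d=\Theta(r/\log r)$. ∎

On this family, the run-time $\widetilde O\big(\frac{\mu(A)}\epsilon\sqrt{(k+1)(r-k+1)}\big)$ in the first part of Corollary 11 of [1] is $\widetilde O(r)$. That statement therefore fails for black-box quantum access. Theorem 14 with $K=r$ shows that the exponent $3/2$ is optimal for the family.

### 4.2 Factor score estimation

*Factor score estimation* asks for a list $\bar\sigma_1,\bar\sigma_2,\dots$ with $|\bar\sigma_i-\sigma_i|\le\epsilon$ for every index $i$ such that $\lambda^{(i)}\ge\gamma$. Squaring the estimates gives the factor scores and their ratios, as in Theorem 8 of [1].

**Theorem 16 (Factor score estimation).**

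- If $\epsilon\le\sqrt\gamma$, then $\widetilde O(1/(\gamma\epsilon))$ queries suffice. On success, the output also satisfies $0\le\bar\sigma_i\le\sigma_i$ for every $i$.
- If $\gamma\le c$ and $\epsilon\le c\sqrt\gamma/\log^2(1/\gamma)$, then $\Omega\big(1/(\gamma\epsilon\log^{9/2}(1/\gamma))\big)$ queries are necessary.

*Proof.* Use Algorithm 1 with $\theta=\sqrt\gamma$ and precision $\epsilon'=\epsilon/8$. Consider the grid of multiples $s$ of $\epsilon'$ in $[3\theta/4,1]$. It divides the possible outputs into $O(1/\epsilon)$ cells. Each event "the output is at least $s$" is a disjoint union of $O(\log(2/\epsilon))$ dyadic groups of cells.

Apply the second part of Theorem 3 at each dyadic level, with precision $c\theta^2/\log(2/\epsilon)$. This estimates every $p(s)$ to error $\theta^2/100$ with $\widetilde O(1/(\gamma\epsilon))$ queries. Compute all $\bar k(s)$ as in Lemma 13, and output
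$$\bar\sigma_i=\max\{s-\epsilon':\bar k(s)\ge i\},$$
or $0$ if the set is empty.

If $\bar k(s)\ge i$, then $\sigma_i\ge s-\epsilon'$, so $\bar\sigma_i\le\sigma_i$. If $\sigma_i\ge\theta$, the grid has a point $s\in(\sigma_i-2\epsilon',\sigma_i-\epsilon']$, and at that point $\bar k(s)\ge k(s+\epsilon')\ge i$. Hence $\bar\sigma_i\ge\sigma_i-3\epsilon'$, which proves the upper bound.

For the lower bound, take the largest odd $d$ with $dt\le1/\gamma$. Set $\beta=10\epsilon t^2\sqrt{dt}\le\pi/4$ and $j=\lfloor d/4\rfloor$. The singular value $\sigma_{j+1}$ equals $\sigma_-$ under $\mathcal D_{H_j}$ and $\sigma_+$ under $\mathcal D_{H_{j+1}}$. By (5), both have ratio at least $\gamma$, and they differ by at least $5\epsilon$. The algorithm therefore distinguishes the two distributions. Corollary 12 gives $T=\Omega(d/(\epsilon t^{5/2}\log d))$, and $d=\Theta(1/(\gamma t))$. ∎

*Remark.* Taking $j=0$ in this proof shows that estimating $\|A\|$ alone needs $\widetilde\Omega(1/(\sqrt\gamma\,\epsilon))$ queries when $\|A\|=\Theta(\sqrt\gamma)$, in the same range of $\epsilon$. This matches the spectral norm routine quoted as Theorem 1 in [1].

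**Corollary 17 (The whole spectrum).** For sufficiently small $\gamma$ and $\epsilon$, the following hold.

1. Estimating every $\lambda^{(i)}$ to additive error $\gamma$ takes $\widetilde\Theta(\gamma^{-3/2})$ queries.
2. Estimating every $\sigma_i$ to additive error $\epsilon$ takes $\widetilde\Theta(\epsilon^{-3})$ queries.

*Proof.* For the first upper bound, run Theorem 16 with ratio threshold $\theta^2$ and precision $\gamma/(4\theta)$, for each $\theta=2^s\sqrt\gamma\le1$ with $s\ge0$. Lowering the failure probability in Theorem 3 makes all runs succeed together. A run costs $\widetilde O(1/(\theta\gamma))$ queries.

For each $i$, keep the largest estimate, which is still at most $\sigma_i$. If $\sigma_i^2<\gamma$, its square has error at most $\gamma$. Otherwise, some run has $\theta\le\sigma_i\le2\theta$, and the error is at most $2\sigma_i\gamma/(4\theta)\le\gamma$.

For the first lower bound, take $\beta=\pi/4$ and the largest odd $d$ with $dt^3\le1/(2\gamma)$. Then (5) gives $\sigma_+^2-\sigma_-^2>2\gamma$. Apply Corollary 12 with $j=\lfloor d/4\rfloor$ and $j'=j+1$.

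For the second statement, use the upper bound of Theorem 16 with $\gamma=\epsilon^2$. Singular values below $\epsilon$ are covered because $0\le\bar\sigma_i\le\sigma_i$. Use its lower bound with $\gamma=C\epsilon^2\log^4(1/\epsilon)$. ∎

## 5 Conclusions

Under black-box quantum access, and in the stated parameter ranges, we have determined the cost of factor score estimation and reduced rank estimation up to logarithmic factors. The cost $1/\epsilon$ of resolving a singular value multiplies the cost of counting. For the full list of factor score ratios, not knowing the singular vectors raises the exponent of $1/\gamma$ from $1$ to $3/2$.

Two questions remain open. The first is whether the same bounds hold when the algorithm can also read individual entries from a QRAM, since Lemma 6 does not simulate such queries. The second is the cost of listing the large singular values without their multiplicities. In the range of Theorem 16, our results place it between $\widetilde\Omega(1/(\sqrt\gamma\,\epsilon))$ and $\widetilde O(1/(\gamma\epsilon))$.

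## Appendix A. Related works

**Lower bounds from copies.** The closest general method is sample-to-query lifting, due to Wang and Zhang [13] and extended to state preparation by Tang, Wright, and Zhandry [14]. Chen, Wang, and Zhang [15] collect its consequences for rank and spectrum testing. Nearly quadratic copy lower bounds for spectrum estimation were proved by Fanizza, O'Donnell, and Wadhwa [17] and by Wang [18].

Lifting turns a bound of $S$ copies into $\Omega(\sqrt S)$ queries to one state-preparation unitary. By the estimates of O'Donnell and Wright [16], it cannot exceed $\widetilde O(1/\gamma)$ for the first task of Corollary 17. Definition 1 also gives the algorithm more than one state, since it may choose rows in superposition. Because $|A\rangle$ purifies $A^TA$, our $\widetilde\Omega(\gamma^{-3/2})$ bound holds for purified access as well.

**Lower bounds for matrix access.** Rosenthal [19] showed that implementing a Haar-random $d$-dimensional unitary from a black box that prepares its columns needs $\Omega(\sqrt d)$ queries. Theorem 11 charges a similar price for each unit of degree in a decision problem. Chakrabarti, Herman, Kim, and Ozgul [20] prove $\Omega(\|A\|_F/\|A\|)$ quantum bounds, and nearly quartic classical bounds, for sampling tasks in a model that includes entry queries. They do not treat eigenvalue estimation.

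Classically, estimating all eigenvalues of a symmetric matrix to error $\epsilon\|A\|_F$ takes $\widetilde\Theta(\epsilon^{-4})$ entry queries when the row norms are given [21, 22]. The second part of Corollary 17 answers the analogous question for singular values under Definition 1.

**Ideas used in the proof.**

- Simulating a state-dependent rotation with copies goes back to Lloyd, Mohseni, and Rebentrost [12].
- Encoding a product of unitaries in the spectrum of a cyclic block matrix is a standard clock construction; see Janzing and Wocjan [23].
- Bounding Young diagrams through monotone subsequences is standard in spectrum estimation [16].
- The weighted Hilbert–Schmidt bound on the trace norm in Lemma 10 is the one used in privacy amplification [24].
- The mixing argument is in the spirit of the work of Gowers and Viola on group products [25].

To our knowledge, the exact simulation of Lemma 6, and its combination with the height bounds to obtain Theorem 11, are new.

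## References

[1] A. Bellante, A. Luongo, S. Zanero. Quantum algorithms for SVD-based data representation and analysis. *Quantum Machine Intelligence* 4, 2022. arXiv:2104.08987.

[2] I. Kerenidis, A. Prakash. Quantum recommendation systems. ITCS 2017.

[3] S. Chakraborty, A. Gilyén, S. Jeffery. The power of block-encoded matrix powers. ICALP 2019.

[4] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019. Full version: arXiv:1806.01838.

[5] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305, 2002.

[6] J. van Apeldoorn. Quantum probability oracles & multidimensional amplitude estimation. TQC 2021.

[7] R. Goodman, N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

[8] K. Koike, I. Terada. Young-diagrammatic methods for the representation theory of the classical groups of type $B_n$, $C_n$, $D_n$. *J. Algebra* 107, 1987.

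[9] R. Howe, E.-C. Tan, J. Willenbring. Stable branching rules for classical symmetric pairs. *Trans. AMS* 357, 2005.

[10] A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. STOC 1999.

[11] W. Fulton. *Young Tableaux*. Cambridge University Press, 1997.

[12] S. Lloyd, M. Mohseni, P. Rebentrost. Quantum principal component analysis. *Nature Physics* 10, 2014.

[13] Q. Wang, Z. Zhang. Quantum lower bounds by sample-to-query lifting. *SIAM J. Comput.*, 2025. arXiv:2308.01794.

[14] E. Tang, J. Wright, M. Zhandry. Conjugate queries can help. Preprint, 2025.

[15] K. Chen, Q. Wang, Z. Zhang. A list of complexity bounds for property testing by quantum sample-to-query lifting. arXiv:2512.01971.

[16] R. O'Donnell, J. Wright. Efficient quantum tomography II. STOC 2017.

[17] M. Fanizza, R. O'Donnell, C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

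[18] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.

[19] G. Rosenthal. Query and depth upper bounds for quantum unitaries via Grover search. arXiv:2111.07992.

[20] S. Chakrabarti, D. Herman, J. L. Kim, G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.

[21] W. Swartworth, D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. SODA 2025. arXiv:2411.03227.

[22] N. Menand, E. Waingarten, D. P. Woodruff. Dimension-free $\ell_2^2$-sampling algorithms for eigenvalue estimation. arXiv:2612.02178.

[23] D. Janzing, P. Wocjan. A simple PromiseBQP-complete matrix problem. *Theory of Computing* 3, 2007.

[24] R. Renner. *Security of Quantum Key Distribution*. PhD thesis, ETH Zürich, 2005.

[25] W. T. Gowers, E. Viola. Interleaved group products. *SIAM J. Comput.* 48, 2019.
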